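# Weight and noise budgets set the activity cost of memory in recurrent networks

Claude

*Autonomous unpublished manuscript*

## Abstract

A recurrent circuit that holds a memory pays for its synapses, its activity and its sensitivity to noise. For linear networks that recall a stimulus after a delay $\tau$, Qian and Pehlevan (2026) bounded activity from below in terms of network size and, separately, noise sensitivity. They estimated the effect of the weights from a feedforward ansatz. Here we determine the joint frontier of these costs in the activity-efficient regime, over all stable networks of any size. With weight budget $M+\pi^2M^3/(3\tau^2)$ and noise budget $Q\ge2\tau$, the least possible activity is $\tau/M+\tau^2/Q$, up to a factor $1+O(M^{-1/2})$. The order of this error is optimal. At fixed delay, and when the noise term does not dominate, we also identify the near-optimal networks. Their weights are asymptotically antisymmetric, with uniformly distributed frequencies, and their output is a sinc pulse.

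## 1 Introduction

Many different circuits can carry a stimulus across a delay. Activity may persist along an attractor (Seung, 1996), travel down a feedforward chain (Ganguli et al., 2008; Goldman, 2009), or rotate through a high-dimensional space (Ritter and Chadwick, 2026). A normative theory should say which mechanism is best under given constraints, and what it costs.

Qian and Pehlevan (2026) posed this question for a minimal recall task. They proved that a network of $N$ neurons has activity cost $E_x\ge\tau/N$, and that its noise sensitivity $E_q$ obeys $E_xE_q\ge\tau^2$. Their constructions approach the first bound to within a constant factor as the weights diverge. Neither bound involves the weights. For a small weight penalty $\lambda$, a heuristic calculation on homogeneous chains led them to an optimal number of modes of order $\lambda^{-1/4}\tau^{3/4}$, with the caveat that the exponents might depend on the ansatz.

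We solve this optimization problem asymptotically, with no ansatz. We first prove a lower bound that couples activity, weights and noise in every stable network. We then build networks that attain it, which gives the frontier and its constants. Finally, we analyze near-equality in the bound. The predicted exponents turn out to be correct, although feedforward chains are not optimal.

## 2 The Pareto frontier of stimulus recall

Consider the network
$$\dot x=-x+Wx+bu(t),\qquad y=c^\top x,\qquad \|c\|=1,$$
driven by a unit pulse at time zero. Write
$$A=W-I,\qquad x(t)=e^{At}b,\qquad q(t)=e^{A^\top t}c,\qquad g(t)=c^\top x(t).$$
We call the network a *solution* if all eigenvalues of $A$ have negative real part and $g(\tau)=1$. Following Qian and Pehlevan, its activity, noise and weight costs are
$$E_x=\int_0^\infty\|x\|^2dt,\qquad E_q=\int_0^\infty\|q\|^2dt,\qquad E_W=\|W\|_F^2+\|b\|^2 .$$
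We also use the activity along the readout, $E_y=\int_0^\infty g^2dt$.

Weight budgets will be expressed through the increasing function
$$\Psi(M)=M+\frac{\pi^2M^3}{3\tau^2},\qquad M\ge0 .$$
To leading order, this is the weight cost of $M$ undamped modes whose frequencies are spaced by $2\pi/\tau$.

### 2.1 Activity efficiency has a cubic price in weights

A nonnormal network need not resemble a bank of oscillators, and its eigenvalues can say little about its weights. Even so, the cost $\Psi$ cannot be avoided (App. A).

**Theorem 1.** *Let $\tau>0$ and $M\ge1$. Every solution with $\|W\|_F^2\le\Psi(M)$, and every solution with $\operatorname{rank}W\le M$, satisfies*
$$E_x\ge\frac{\tau X}{1+X},\qquad X=\frac1{M+2}+\Big(1-\frac1M\Big)\frac{\tau}{E_q}. \tag{1}$$
*In particular, every solution with $E_x<\tau/4$ satisfies*
$$\|W\|_F^2\ge\Psi\Big(\frac{\tau}{E_x}-3\Big). \tag{2}$$

Thus, at fixed delay and small activity, halving the activity requires about eight times the weight cost, however many neurons are available.

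### 2.2 Weight and noise constraints contribute additively

Let $\mathcal E(M,Q)$ be the infimum of $E_x$ over solutions of any size with $E_W\le\Psi(M)$ and $E_q\le Q$. Our main result determines this frontier (App. B).

**Theorem 2.** *There is an absolute constant $M_0$ such that, for all $\tau>0$, $M\ge M_0$ and $Q\in[2\tau,\infty]$,*
$$\mathcal E(M,Q)=\big(1+O(M^{-1/2})\big)\left(\frac\tau M+\frac{\tau^2}{Q}\right). \tag{3}$$
*The implied constant is absolute. The upper bound is attained with at most $M$ neurons. The lower bound also holds if the weight budget is replaced by $\operatorname{rank}W\le M$.*

For a network of $M$ neurons, the two earlier bounds give the larger of the two terms in (3). The true cost is their sum. The first term pays for the output pulse, and the second pays for keeping the memory above the noise during the delay.

The frontier also solves the penalized problem. Let $\mathcal L^\star$ be the infimum of $E_x+\lambda E_W+\gamma E_q$ over solutions with $N$ neurons. For $\lambda>0$, the function $\tau/m+\lambda\Psi(m)$ is minimized at
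$$m_\lambda=\frac{\tau}{\pi\sqrt2}\left(\sqrt{1+\frac{4\pi^2}{\lambda\tau}}-1\right)^{1/2}.$$

**Corollary 3.** *Let $0\le\gamma\le1$, and suppose $m=\min(N,m_\lambda)$ exceeds an absolute constant. Then, uniformly in all parameters,*
$$\mathcal L^\star=\big(1+O(m^{-1/2})\big)\left(\frac\tau m+\lambda\Psi(m)+2\tau\sqrt\gamma\right).$$

For $\lambda\tau\ll1$ we have $m_\lambda\sim\pi^{-1/2}\lambda^{-1/4}\tau^{3/4}$, which has the exponents suggested by the chain ansatz. For $\lambda\tau\gg1$ the scaling changes to $m_\lambda\sim\sqrt{\tau/\lambda}$.

The corollary also explains the activity plateau that Qian and Pehlevan observed numerically. Since $q(\tau-t)^\top x(t)=1$, we have $\|q(\tau-t)\|\ge1/\|x(t)\|$, and hence
$$E_x+\gamma E_q-2\tau\sqrt\gamma\ \ge\int_0^\tau\Big(\|x\|-\frac{\sqrt\gamma}{\|x\|}\Big)^2dt\ \ge\int_0^\tau\big(\|x\|-\gamma^{1/4}\big)^2dt .$$
Fix $\tau$ and $\gamma\in(0,1]$, and let $m\to\infty$ with $\lambda\to0$. The left side tends to zero for near-minimizers, so $\|x(t)\|\to\gamma^{1/4}$ in $L^2(0,\tau)$.

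## 3 Near-optimal networks are rotational

We next ask which networks lie near the frontier. Write $\operatorname{sinc}u=\sin(\pi u)/(\pi u)$, and set $g=0$ at negative times. Let $\sigma_1\ge\sigma_2\ge\cdots$ denote singular values, padded with zeros.

**Theorem 4.** *Fix $\tau$. Consider solutions with $\|W\|_F^2\le\Psi(M)$ and $E_q\le Q$, where $M\to\infty$ and $\tau M/Q\to r\in[0,\infty)$. Suppose that $E_x\le(1+r+o(1))\tau/M$. Then:*

*(a) $E_y\sim\tau/M$ and $E_y/E_x\to1/(1+r)$.*

*(b) The function $u\mapsto g(\tau+\tau u/M)$ converges to $\operatorname{sinc}$ in $L^2(\mathbb R)$.*

*(c) $\|W+W^\top\|_F=o(\|W\|_F)$, and*
$$\sum_{j\ge1}\Big(\sigma_j(W)-\frac\pi\tau(M-j)_+\Big)^2=o(M^3).$$

*These conclusions hold, with $M\sim m_\lambda$, for any solutions whose penalized cost is $(1+o(1))\mathcal L^\star$ as $\lambda\to0$, provided $N\ge m_\lambda$ and $\sqrt\gamma\,m_\lambda\to r$.*

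The proof is in App. C. By (c), for each $\alpha\in(0,1)$ the number of singular values above $\alpha\pi M/\tau$ is $(1-\alpha+o(1))M$. In this sense the effective rank of every near-minimizer is asymptotic to $m_\lambda$.

Part (c) also excludes feedforward connectivity. A matrix with real spectrum has $\operatorname{Tr}W^2\ge0$, and therefore $\|W+W^\top\|_F^2\ge2\|W\|_F^2$.

### 3.1 Amplification sets the leading correction

Transient amplification is still needed to move the memory into the readout direction. It uses a vanishing fraction of the weight budget, and its cost appears at the next order (App. C.4).

**Theorem 5.** *For fixed $\tau$, as $M\to\infty$,*
$$\mathcal E(M,\infty)=\frac\tau M\left(1+\frac{2+o(1)}{\sqrt{3M}}\right).$$
*Consequently, for $\gamma=0$ and $N\ge m_\lambda$, as $\lambda\to0$,*
$$\mathcal L^\star=\frac43(\pi^2\lambda\tau)^{1/4}+\frac{2+o(1)}{\sqrt{3\tau}}(\pi^2\lambda\tau)^{3/8}.$$

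The error term in Theorem 2 therefore cannot be improved. The correction comes from a balance. If the modes orthogonal to the readout carry a fraction $\eta$ of the activity, amplifying them costs as much weight as $1/(3\eta)$ additional modes. The relative loss $\eta+1/(3\eta M)$ is smallest at $\eta=(3M)^{-1/2}$.

## 4 Discussion

For activity-efficient linear recall, a weight budget acts as a limit on the number of usable modes, and a noise budget adds a separate activity cost. When the first of these costs is not negligible, near-optimality at fixed delay determines both the leading structure of the weights and the output waveform.

The closest work is that of Qian and Pehlevan (2026), from whom we take the model and the use of the conserved pairing $q(\tau-t)^\top x(t)$. Our construction refines their damped Dirichlet kernel and their stretching of the readout direction. François et al. (2025) proved a size bound for a discrete-time copy task and matched it up to constants with equally spaced damped modes. Related pointwise bounds for exponential sums appear in Erdélyi et al. (2020). These size bounds do not constrain the weights. Ritter and Chadwick (2026) found high-dimensional rotations by numerically optimizing a related objective, and Theorem 4 proves that such structure is necessary for the objective studied here.

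Several of our tools are established. The mode count in App. A is a version of the statistical dimension used in kernel methods (Avron et al., 2017). We estimate it with the rearrangement argument familiar from eigenvalue-sum inequalities (Li and Yau, 1983; Kröger, 1992). Rescaling states to control noise goes back at least to Mullis and Roberts (1976), and was studied for recurrent networks by Stock et al. (2022). The quadrature in App. B.1 follows Beylkin and Monzón (2010).

Our results concern linear networks and a scalar stimulus. The upper bounds are asymptotic, and we have not optimized their error constants. Theorem 4 does not cover $r=\infty$, where the leading cost no longer depends on the weight budget. Identifying the optimal connectivity in that regime would require a finer expansion.

## A Lower bounds

### A.1 A trace identity for the weights

Let $V=\int_0^\infty qq^\top dt$. Then $\operatorname{Tr}V=E_q$ and $A^\top V+VA=-cc^\top$. Orthogonal changes of basis preserve all costs, so we may take $V=\operatorname{diag}(\nu_i)$. The Lyapunov equation becomes
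$$\nu_iA_{ij}+\nu_jA_{ji}=-c_ic_j. \tag{4}$$
For $\mu>0$, define
$$S=V+\mu I=\operatorname{diag}(s_i),\qquad \Theta=VS^{-1}=\operatorname{diag}(\theta_i),\qquad f_i(t)=q_i(t)/\sqrt{s_i},$$
$$n(\mu)=\int_0^\tau q^\top S^{-1}q\,dt,\qquad \beta=c^\top S^{-1}c\le1/\mu .$$
The $f_i$ are orthogonal in $L^2(0,\infty)$, with squared norms $\theta_i<1$. The Gram matrix of their derivatives is $S^{-1/2}A^\top VAS^{-1/2}$, whose trace is
$$K=\sum_i\int_0^\infty\dot f_i^2\,dt=\sum_{i,j}\frac{\nu_j}{s_i}A_{ji}^2 .$$

For all real $u,v$,
$$\frac{\nu_j}{s_i}u^2+\frac{\nu_i}{s_j}v^2+\theta_i\theta_j(u+v)^2=\theta_ju^2+\theta_iv^2+\frac{(\nu_ju+\nu_iv)^2}{s_is_j},$$
as one checks by multiplying through by $s_is_j$. Put $u=A_{ji}$ and $v=A_{ij}$, use (4), and sum over $i,j$. This gives
$$K+\tfrac12\sum_{i,j}\theta_i\theta_j(A_{ij}+A_{ji})^2=\sum_{i,j}\theta_iA_{ij}^2+\tfrac12\beta^2 .$$
The diagonal of (4) gives $2\sum_i\theta_iA_{ii}=-\beta$, so
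$$\sum_{i,j}\theta_iW_{ij}^2=\sum_{i,j}\theta_iA_{ij}^2-\beta+\operatorname{Tr}\Theta.$$
Combining the last two equations,
$$\|W\|_F^2+\beta+\tfrac12\beta^2=\operatorname{Tr}\Theta+K+\tfrac12\sum_{i,j}\theta_i\theta_j(A_{ij}+A_{ji})^2+\sum_{i,j}(1-\theta_i)W_{ij}^2 . \tag{5}$$

### A.2 Weights limit the number of modes

Let $\omega_k=\pi k/\tau$. Let $\psi_k\propto\cos\omega_kt$, for $k\ge0$, be the orthonormal cosine basis of $L^2(0,\tau)$. Put
$$U_{ki}=\int_0^\tau\psi_kf_i\,dt,\qquad w_k=\sum_iU_{ki}^2 .$$
Bessel's inequality gives $\|U\|_2\le1$, so $0\le w_k\le1$. Parseval's identity gives $\sum_kw_k=n(\mu)$. Expanding $\dot f_i$ in the sine basis and integrating by parts gives
$$\int_0^\tau\dot f_i\dot f_j\,dt=\sum_k\omega_k^2U_{ki}U_{kj}. \tag{6}$$
Splitting the integrals in (5) at $\tau$, we obtain
$$\|W\|_F^2+\beta+\tfrac12\beta^2=n(\mu)+\sum_k\omega_k^2w_k+R, \tag{7}$$
where the remainder is nonnegative:
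$$R=\sum_i\int_\tau^\infty(f_i^2+\dot f_i^2)\,dt+\tfrac12\sum_{i,j}\theta_i\theta_j(A_{ij}+A_{ji})^2+\sum_{i,j}(1-\theta_i)W_{ij}^2 .$$
Given the constraints on $w_k$, the sum in (7) is smallest when the lowest frequencies are filled first. Hence
$$\sum_k\omega_k^2w_k\ge\frac{\pi^2}{\tau^2}\int_0^{n(\mu)}\lfloor z\rfloor^2dz\ge\frac{\pi^2}{3\tau^2}(n(\mu)-1)_+^3 .$$

Suppose $\|W\|_F^2\le\Psi(M)$, and take $\mu=\tau/M$. Since $\beta+\beta^2/2\le\frac12+\beta^2$, the left side of (7) is at most $\Psi(M)+\frac12+M^2/\tau^2$. If $n(\mu)>M+2$, the right side would exceed $\Psi(M)+2+\pi^2M^2/\tau^2$. Therefore
$$n(\tau/M)\le M+2 . \tag{8}$$

The same bound holds if $\operatorname{rank}W\le M$. Indeed, $q(t)$ lies in the span of $c$ and the range of $W^\top$, so $n(\mu)\le\operatorname{rank}V\le M+1$.

### A.3 Noise limits the number of modes

Write $n(\mu)=\sum_i\hat\nu_i/(\nu_i+\mu)$, where $\hat\nu_i=\int_0^\tau q_i^2dt\le\nu_i$. By Cauchy–Schwarz,
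$$n(\mu)^2\le\Big(\sum_i\hat\nu_i\Big)\sum_i\frac{\hat\nu_i}{(\nu_i+\mu)^2}\le-E_q\,n'(\mu).$$
Thus $(1/n)'\ge1/E_q$. Together with (8), this gives
$$\frac1{n(\mu)}\ge\frac1{M+2}+\frac{\mu-\tau/M}{E_q}\qquad(\mu\ge\tau/M). \tag{9}$$

### A.4 Low activity requires many modes

For $0\le t\le\tau$ we have $q(t)^\top x(\tau-t)=1$. For every positive definite $T$, Cauchy–Schwarz therefore gives
$$\tau^2\le\int_0^\tau q^\top T^{-1}q\,dt\int_0^\tau x^\top Tx\,dt .$$
Also $x(t)^\top Vx(t)=\int_t^\infty g^2\le E_y$. Taking $T=S$ yields
$$\tau^2\le n(\mu)(\tau E_y+\mu E_x). \tag{10}$$

Next take $T=V+\mu(I-cc^\top)$, which is positive definite because $c^\top Vc>0$. By Sherman–Morrison, $T^{-1}=S^{-1}+zz^\top$ for some vector $z$. Since $T\succeq V$,
$$\int_0^\tau(z^\top q)^2dt\le z^\top Vz=\|V^{1/2}zz^\top V^{1/2}\|_2\le\|V^{1/2}T^{-1}V^{1/2}\|_2\le1 .$$
It follows that
$$\tau^2\le(n(\mu)+1)\big(\tau E_y+\mu(E_x-E_y)\big). \tag{11}$$

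At $\mu=\tau$, (9) and (11) give $\tau/E_x\le1+1/X$, which is (1). In particular $E_x\ge\tau/(M+3)$. If (2) failed, we could choose $M\in[1,\tau/E_x-3)$ with $\|W\|_F^2\le\Psi(M)$, contradicting this bound. This proves Theorem 1. ∎

## B Networks that attain the frontier

All implied constants in this appendix are absolute.

### B.1 A pulse with few weakly damped modes

**Lemma 6.** *Let $L$ be a sufficiently large odd integer and $\delta=(L\log L)^{-1/2}$. There is a real function $G(t)=\sum_{j=1}^N\alpha_je^{z_jt}$, with distinct exponents, nonzero coefficients and $\operatorname{Re}z_j<0$, such that $G(L-1)=1$ and*
$$N=L+O(\log^2L),\qquad \sum_j|\operatorname{Re}z_j|=O(\log^2L),\qquad |\operatorname{Im}z_j|\le\pi,$$
$$\sum_j|z_j|^2\le\frac{\pi^2L}3+O(\log^4L).$$
*With norms in $L^2(0,\infty)$, it satisfies*
$$\|G\|^2=1+O(\delta),\qquad \|\dot G\|^2=\frac{\pi^2}3+O(\delta),\qquad \int_0^\infty tG^2dt\le L(1+O(\delta)).$$

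*Proof.* We start from a periodic train of pulses. We cancel the first pulse, keep the second, and damp the later ones.

Let $h=1/\log L$ and $\rho_k=e^{kh}$. For $\ell\in\{1,2\}$ and $v\ge1$, Poisson summation gives
$$h\sum_{k\in\mathbb Z}\rho_k^\ell e^{-\rho_kv}=\sum_{j\in\mathbb Z}\Gamma(\ell-2\pi ij/h)\,v^{-\ell+2\pi ij/h}=v^{-\ell}+O(1/L),$$
because $|\Gamma(\ell+iy)|=O(e^{-|y|})$.

The terms with $\rho_k<1/L$ sum to $O(1/L)$, by comparison with a geometric series. So do those with $\rho_k>2\log L$, for which $\rho_k^\ell e^{-\rho_kv}=O(1/(L\rho_k))$. Keep the remaining $O(\log^2L)$ indices, whose rates $\rho_k$ sum to $O(\log^2L)$. With the sum restricted to these indices, $H(v)=h\sum_k\rho_ke^{-\rho_kv}$ satisfies
$$H(v)=v^{-1}+O(1/L),\qquad H'(v)=-v^{-2}+O(1/L)\qquad(v\ge1).$$

Define
$$D(v)=\frac1L\sum_{|k|\le(L-1)/2}e^{2\pi ikv/L}=\frac{\sin\pi v}{L\sin(\pi v/L)},\qquad F(v)=D(v)-\frac{\sin\pi v}{\pi}H(v).$$
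With $a=\log(1/\delta)/(2L)$, put
$$G(t)=e^{-a(v-L)}F(v),\qquad v=t+1 .$$
Then $G(L-1)=F(L)=1$. The exponents are $-a+2\pi ik/L$ and $-a-\rho_k\pm i\pi$, and their stated properties follow by summation.

The function $D$ has period $L$. On $|u|\le L/2$, both $D-\operatorname{sinc}$ and its derivative are $O(1/L)$, since $1/\sin z-1/z$ is smooth on $[-\pi/2,\pi/2]$. Thus, for $\ell\in\{0,1\}$,
$$F^{(\ell)}(v)=O(1/L)\qquad(1\le v\le L/2),$$
$$F^{(\ell)}(kL+u)=\operatorname{sinc}^{(\ell)}u+O(1/L)\qquad(k\ge1,\ |u|\le L/2).$$

We now integrate $e^{-2a(v-L)}F^{(\ell)}(v)^2$, using $e^{-2aL}=\delta$. The interval $[1,L/2]$ contributes $O(1/(L^2a\delta))=O(\delta)$. For $|u|\le L/2$ we have
$$e^{-2au}\le\delta^{-1/2},\qquad |e^{-2au}-1|\le2a|u|\delta^{-1/2},\qquad \operatorname{sinc}^{(\ell)}u=O\big(1/(1+|u|)\big).$$
The window centered at $kL$ therefore contributes
$$\delta^{k-1}\left(\int_{\mathbb R}(\operatorname{sinc}^{(\ell)})^2\,du+O\Big(\frac{\delta^{-1/2}\log^2L}{L}\Big)\right).$$
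The error inside the parentheses is $O(\delta)$. The integral equals $1$ for $\ell=0$ and $\pi^2/3$ for $\ell=1$. Summing over $k$ gives the estimate for $\|G\|^2$. It also gives the estimate for $\|\dot G\|^2$, because $\dot G=e^{-a(v-L)}F'-aG$ and $a=O(\delta)$.

Finally, $t\le L+(v-L)_+$. In the integral of $(v-L)_+G^2$, the first window contributes $O(\log L)$, and the others contribute $O(\sum_{k\ge2}kL\delta^{k-1})=O(L\delta)$. ∎

### B.2 Realizing the pulse with small weights

**Proposition 7.** *For all $\tau>0$, $\epsilon\in[0,1]$ and $M$ above an absolute constant, there is a solution with $N\le M$, $E_W\le\Psi(M)$ and*
$$E_x\le(1+O(\delta))\,\tau\left[\frac1M\Big(1+\frac2{\sqrt{3M}}\Big)+\epsilon\right],\qquad E_q\le(1+O(\delta))\frac\tau\epsilon .$$
*Here $\delta\asymp(M\log M)^{-1/2}$, and the last bound is void if $\epsilon=0$.*

*Proof.* Let $L$ be the largest odd integer not exceeding $M-\sqrt{M/3}-M^{2/5}$. Take $G$ and $\delta$ from Lemma 6. Then $N\le M$.

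The functions $G,\dot G,\dots,G^{(N-1)}$ are linearly independent by the Vandermonde determinant, and their span is closed under differentiation. Orthonormalize them in $L^2(0,\infty)$ to obtain $\phi=(\phi_1,\dots,\phi_N)^\top$, with $\phi_1=G/\|G\|$. Then $\dot\phi=B\phi$ for a real matrix $B$ with eigenvalues $z_j$, and $B_{ij}=0$ for $j>i+1$. Moreover,
$$B_{12}^2\le\|\dot\phi_1\|^2=\pi^2/3+O(\delta).$$

Integration by parts gives $B+B^\top=-\phi(0)\phi(0)^\top$. Hence
$$\|B+B^\top\|_F=\|\phi(0)\|^2=-2\operatorname{Tr}B=O(\log^2L).$$
Let $T$ be an upper triangular complex Schur form of $B$. Its strictly upper triangular part equals that of $T+T^*$, and so has Frobenius norm $O(\log^2L)$. Consequently,
$$\|B\|_F^2\le\pi^2L/3+O(\log^4L),\qquad \|B\|_2=O(\log^2L).$$

We next assign a gain to each mode. Put $\eta=(3M)^{-1/2}$ and
$$p_1=1,\qquad p_j=\max\{\epsilon,\ L^{-2},\ \eta L^{-(j-2)/4}\}\quad(j\ge2).$$
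This sequence is nonincreasing, and it is constant from $j=8$ onward. It satisfies $p_1/p_2\le1/\eta$, and $p_j/p_{j+1}\le L^{1/4}$ for $j\ge2$. Also $\sum_jp_j\le1+\eta+O(\delta)+N\epsilon$.

With $\kappa=(L-1)/\tau$, define
$$A_{ij}=\kappa\sqrt{p_i/p_j}\,B_{ij},\qquad b_j=\|G\|\sqrt{p_j}\,\phi_j(0),\qquad c=e_1 .$$
The matrix $A$ is similar to $\kappa B$, so it is stable. The trajectory is $x_j(t)=\|G\|\sqrt{p_j}\,\phi_j(\kappa t)$. Thus $g(t)=G(\kappa t)$ and $g(\tau)=1$.

*Activity.* By orthonormality,
$$P:=\int_0^\infty xx^\top dt=\kappa^{-1}\|G\|^2\operatorname{diag}(p_j).$$
We have $1/(L-1)=(1+\eta+O(\delta))/M$ and $N/(L-1)=1+O(\delta)$. Taking the trace of $P$ gives the bound on $E_x$.

*Noise.* Since $q(t)^\top x(s)=g(t+s)$,
$$\kappa^{-1}\|G\|^2\epsilon\,E_q\le\int_0^\infty q^\top Pq\,dt=\int_0^\infty tg^2dt=\kappa^{-2}\int_0^\infty tG^2dt .$$
Lemma 6 now gives the bound on $E_q$.

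*Weights.* The gains can enlarge only the first seven superdiagonal entries of $B$. Therefore
$$\kappa^{-2}\|A\|_F^2\le\|B\|_F^2+\frac{B_{12}^2}{\eta}+6L^{1/4}\|B\|_2^2\le\frac{\pi^2}3\Big(L+\frac1\eta\Big)+O(L^{1/3}).$$
Also $\|b\|^2=O(\log^2L)$, and $\|W\|_F^2\le N+\|A\|_F^2$ because $\operatorname{Tr}A<0$. Since $\Psi'(L)=1+\pi^2L^2/\tau^2$, we obtain
$$E_W\le\Psi(L)+\Psi'(L)\Big(\sqrt{M/3}+O(L^{1/3})\Big)\le\Psi(M).$$
The last step uses the convexity of $\Psi$ and the choice of $L$. ∎

### B.3 Proofs of Theorem 2 and Corollary 3

For the upper bound in Theorem 2, apply Proposition 7 with $\epsilon=(1+C\delta)\tau/Q$, where $C$ is a large absolute constant. This is at most $1$ for large $M$.

For the lower bound, assume either hypothesis of Theorem 1, and let $X_0=1/M+\tau/E_q$. Then $X\ge(1-2/M)X_0$. There are two cases.

- If $\tau/E_q\le M^{-1/2}$, then $X_0\le2M^{-1/2}$, and we use (1).
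- Otherwise $X_0\le(1+M^{-1/2})\tau/E_q$, and we use $E_xE_q\ge\tau^2$, which is the case $T=I$ in App. A.4.

In both cases,
$$E_x\ge(1-4M^{-1/2})\left(\frac\tau M+\frac{\tau^2}{E_q}\right). \tag{12}$$
This proves Theorem 2.

For the upper bound in Corollary 3, use Proposition 7 with $M=m$ and $\epsilon=\sqrt\gamma$. Adding disconnected neurons changes no cost.

For the lower bound, take any solution and put $M_1=\min(N,\Psi^{-1}(E_W))$. Apply (12) with $M=\max(M_1,m/2)$. The noise terms satisfy $\tau^2/E_q+\gamma E_q\ge2\tau\sqrt\gamma$. For the other terms there are again two cases.

- If $M_1\ge m/2$, then $M\le N$ and $E_W\ge\Psi(M)$. Since $m$ minimizes $\tau/M+\lambda\Psi(M)$ on $(0,N]$, we get $\tau/M+\lambda E_W\ge\tau/m+\lambda\Psi(m)$.
- If $M_1<m/2$, then $\tau/M=2\tau/m\ge\tau/m+\lambda\Psi(m)$. Here we used $\lambda\Psi(m)\le\lambda m\Psi'(m)\le\tau/m$, which holds for $m\le m_\lambda$. ∎

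## C Structure of near-optimal networks

Throughout this appendix, $\tau$ is fixed. In proving Theorem 4 we may round $M$ up to an integer.

### C.1 Readout activity and waveform

Equations (8) and (10), at $\mu=\tau/M$, give $E_y\ge(1-o(1))\tau/M$. Equations (9) and (11), at $\mu=2\tau$, give
$$2E_x-E_y\ge(1+2r-o(1))\tau/M .$$
Together with the assumed bound on $E_x$, these prove (a).

From now on take $\mu=\tau/M$. By (a), (8) and (10), $n:=n(\mu)\sim M$. Put $J=\sum_{k<M}\omega_k^2=\Psi(M)+O(M^2)$. Then
$$\sum_k\omega_k^2w_k=J+\omega_M^2(n-M)+\Delta,\qquad \Delta=\sum_k|w_k-\mathbf 1_{k<M}|\,|\omega_k^2-\omega_M^2| .$$
Substitution in (7) shows that $\Delta+R=o(M^3)$. It follows that
$$\|W\|_F^2=J+o(M^3),\qquad K=J+o(M^3),\qquad \operatorname{Tr}\Theta\le n+R=o(M^3). \tag{13}$$
For each fixed $\alpha>0$, the bound on $\Delta$ gives $\sum_{k\le(1-\alpha)M}(1-w_k)=o(M)$. Hence
$$\sum_{k<M}(1-w_k)=o(M). \tag{14}$$

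The kernel $\mathcal K(t,s)=q(t)^\top S^{-1}q(s)=\sum_if_i(t)f_i(s)$ defines a positive contraction on $L^2(0,\tau)$. Its trace is $n$, and its diagonal entries in the cosine basis are the $w_k$. Let $\mathcal P(t,s)=\sum_{k<M}\psi_k(t)\psi_k(s)$. By (14),
$$\|\mathcal K-\mathcal P\|_{\rm HS}^2\le n-2\sum_{k<M}w_k+M=o(M).$$

Next set $e(t)=x(\tau-t)-(\tau/M)S^{-1}q(t)$. Expanding the square gives
$$\int_0^\tau e^\top Se\,dt\le\tau E_y+\mu E_x-\frac{2\tau^2}M+\frac{\tau^2n}{M^2}=o(1/M).$$
We also have
$$e(t)^\top Se(t)\ge\int_0^\tau\big(q(s)^\top e(t)\big)^2ds,\qquad q(s)^\top e(t)=g(\tau+s-t)-\frac\tau M\mathcal K(t,s).$$
Combining these estimates,
$$\int_0^\tau\!\!\int_0^\tau\Big(g(\tau+s-t)-\frac\tau M\mathcal P(t,s)\Big)^2ds\,dt=o(1/M).$$

Restrict to $t\in[\tau/4,3\tau/4]$ and $s=t+\tau u/M$, with $u$ in a bounded interval. Uniformly on this set,
$$\frac\tau M\mathcal P(t,s)=\frac1M\sum_{k<M}\cos\frac{\pi ku}M+O(1/M)\longrightarrow\operatorname{sinc}u .$$
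So $g(\tau+\tau u/M)$ converges to $\operatorname{sinc}u$ in $L^2$ on bounded intervals. Its squared norm on $\mathbb R$ is $ME_y/\tau$, which tends to $1=\|\operatorname{sinc}\|^2$. This proves (b).

### C.2 Recurrent weights

Write $Y\approx Y'$ when $\|Y-Y'\|_F=o(M^{3/2})$. The bounds on $R$ and $\operatorname{Tr}\Theta$ give
$$(I-\Theta)W\approx0,\qquad \Theta(W+W^\top)\Theta\approx0 .$$

Consider $Y=\Theta W(I-\Theta)$. If $\theta_i\le\theta_j$, then $|Y_{ij}|\le(1-\theta_i)|W_{ij}|$, so these entries are negligible. For $i\ne j$, equation (4) gives
$$Y_{ij}+Y_{ji}=-\frac{\mu c_ic_j}{s_is_j}.$$
The matrix on the right has Frobenius norm at most $1/\mu=O(M)$, so the remaining entries are negligible too. Therefore
$$W=\Theta W\Theta+Y+(I-\Theta)W\approx\Theta W\Theta .$$
It follows that $W+W^\top\approx0$. With (13), this is the first claim in (c).

Put $Z=V^{1/2}AS^{-1/2}$ and $Z'=V^{1/2}WS^{-1/2}=Z+\Theta^{1/2}$. By (13), $Z'\approx Z$ and $\|Z\|_F^2=K=J+o(M^3)$. Pairing the entries $(i,j)$ and $(j,i)$ and applying the arithmetic–geometric mean inequality gives
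$$\langle Z',W\rangle_F=\sum_{i,j}\sqrt{\frac{\nu_i}{s_j}}\,W_{ij}^2\ \ge\sum_{i,j}(\theta_i\theta_j)^{1/4}|W_{ij}W_{ji}|\ \ge-\langle\Theta W\Theta,W^\top\rangle_F .$$
The last expression is $J+o(M^3)$. Expanding $\|Z'-W\|_F^2$ now shows that $W\approx Z'\approx Z$.

Let $\Lambda=\operatorname{diag}(\omega_0,\dots,\omega_{M-1})$, and let $U_M$ consist of the first $M$ rows of $U$. Since $Z^\top Z$ is the Gram matrix of the $\dot f_i$, equation (6) gives $Z^\top Z\succeq U_M^\top\Lambda^2U_M$. As $\|U_M\|_2\le1$,
$$\sigma_j(\Lambda U_M)\le\min\{\sigma_j(Z),\sigma_j(\Lambda)\}.$$
By (13) and (14), the matrices $Z$, $\Lambda$ and $\Lambda U_M$ all have squared Frobenius norm $J+o(M^3)$. Using $(v-u)^2\le v^2-u^2$ for $0\le u\le v$, we conclude that
$$\sum_j\big(\sigma_j(Z)-\sigma_j(\Lambda)\big)^2=o(M^3).$$
Mirsky's (1960) inequality states that $\sum_j(\sigma_j(W)-\sigma_j(Z))^2\le\|W-Z\|_F^2$. Since $\sigma_j(\Lambda)=\pi(M-j)_+/\tau$, this proves (c).

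### C.3 Near-minimizers of the penalized objective

In the stated limit, Corollary 3 gives $\mathcal L^\star=(\frac43+2r+o(1))\tau/m_\lambda$. For a near-minimizer, put $M=\Psi^{-1}(E_W)$, $Q=E_q$ and $z=\tau m_\lambda/Q$. Since $E_x\to0$, Theorem 1 gives $M\to\infty$. By (12), the objective divided by $\tau/m_\lambda$ is at least
$$(1-o(1))\left[\frac{m_\lambda}M+\frac13\Big(\frac M{m_\lambda}\Big)^3+z+\frac{\gamma m_\lambda^2}z\right].$$
The first two terms sum to at least $4/3$, with equality only at $M=m_\lambda$. The last two sum to $2\sqrt\gamma\,m_\lambda+(z-\sqrt\gamma\,m_\lambda)^2/z$.

Near-optimality therefore forces $M/m_\lambda\to1$, $z\to r$ and $\gamma m_\lambda^2/z\to r$. Subtracting the weight and noise terms from the objective leaves $E_x=(1+r+o(1))\tau/M$. The hypotheses of Theorem 4 hold, and its proof is complete. ∎

### C.4 The cost of amplification

The upper bound in Theorem 5 is Proposition 7 with $\epsilon=0$, since $\delta=o(M^{-1/2})$.

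For the lower bound, it suffices to consider a sequence of solutions with $\|W\|_F^2\le\Psi(M)$ and $E_x\le(1+2M^{-1/2})\tau/M$. Theorem 4 applies with $r=0$. We show that these networks have large amplifying weights, which can be reduced at little cost in activity.

*Separating the leading mode.* Choose $t_0\in[0,\tau/M]$ with $\|x(t_0)\|^2\le ME_x/\tau=O(1)$. Work in an eigenbasis of $P=\int_{t_0}^\infty xx^\top dt$, with eigenvalues $d_1\ge d_2\ge\cdots$. Put $\eta=\sum_{j\ge2}d_j/d_1$.

By Theorem 4(a,b), $(M/\tau)P-cc^\top\to0$ in trace norm. Hence $d_1\sim\tau/M$ and $\eta\to0$. After a choice of sign, $\xi(u)=x_1(\tau+\tau u/M)$ converges to $\operatorname{sinc}u$ in $L^2$ on bounded intervals.

Let $v_{\rm in}=(W_{1j})_{j\ge2}$ and $v_{\rm out}=(W_{j1})_{j\ge2}$. The first column of the equation $AP+PA^\top=-x(t_0)x(t_0)^\top$ gives
$$A_{11}=O(M),\qquad \|v_{\rm out}\|\le\eta\|v_{\rm in}\|+O(M). \tag{15}$$

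*The incoming weights are large.* Integrating over the values of $u$ that correspond to $t\ge t_0$, the equation for $\dot x_1$ gives
$$\int\Big(\xi'-\frac\tau MA_{11}\xi\Big)^2du\le\frac\tau M\|v_{\rm in}\|^2\eta d_1 .$$
The numbers $\tau A_{11}/M$ are bounded. Along any subsequence on which they converge to some $a_0$, the function inside the square converges in distributions to $\operatorname{sinc}'-a_0\operatorname{sinc}$. This limit has squared norm $\pi^2/3+a_0^2$. By lower semicontinuity of the $L^2$ norm, $\eta>0$ for large $M$ and
$$\|v_{\rm in}\|^2\ge(1-o(1))\frac{\pi^2M^2}{3\tau^2\eta}. \tag{16}$$
In particular, (15) gives $\|v_{\rm out}\|=o(\|v_{\rm in}\|)$.

*Reducing these weights.* Fix $k>1$. Put $T=\operatorname{diag}(1,k,\dots,k)$ and $W'=TWT^{-1}$. Then
$$\|W'\|_F^2\le\Psi(M)-(1-k^{-2}-o(1))\|v_{\rm in}\|^2 . \tag{17}$$
We have $\|Tx(\tau)\|\ge\|x(\tau)\|\ge1$. With input $Tx(t_0)/\|Tx(\tau)\|$ and readout $Tx(\tau)/\|Tx(\tau)\|$, the weights $W'$ give a solution for the delay $\tau'=\tau-t_0$. Its activity Gramian is at most $TPT$. For large $M$ we have $k^2\eta\le1$, so its costs satisfy $E_y'\le d_1$ and $E_x'\le2d_1$.

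Let $M'\ge1$ be least with $\|W'\|_F^2\le\Psi(M')$. Shortening the delay increases $\Psi$, so (8) and (10) apply to the new solution. They give
$$\tau'/d_1\le(M'+2)(1+2/M')\le M'+8 .$$
Thus $\tau/d_1\le M'+O(1)$. In particular $M'\to\infty$, so $\|W'\|_F^2=\Psi(M')$.

By (16), (17) and the convexity of $\Psi$,
$$M-M'\ge\frac{\Psi(M)-\Psi(M')}{\Psi'(M)}\ge\frac{1-k^{-2}-o(1)}{3\eta}.$$
Fix $0<\alpha<1-k^{-2}$. Since $\eta\to0$, for large $M$ we have $\tau/d_1\le M-\alpha/(3\eta)$. Therefore
$$E_x\ge d_1(1+\eta)\ge\frac\tau M\Big(1+\eta+\frac\alpha{3\eta M}\Big)\ge\frac\tau M\Big(1+2\sqrt{\frac\alpha{3M}}\Big).$$
Since $k$ is arbitrary, $\alpha$ can be taken arbitrarily close to $1$. This proves the expansion of $\mathcal E(M,\infty)$.

Finally, by App. C.3, near-minimizers of the penalized objective have $\Psi^{-1}(E_W)\sim m_\lambda$. The expansion just proved bounds their cost from below, and Proposition 7 at $M=m_\lambda$ gives a matching upper bound. Thus
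$$\mathcal L^\star=\frac\tau{m_\lambda}+\lambda\Psi(m_\lambda)+\frac{2+o(1)}{\sqrt3}\,\tau m_\lambda^{-3/2}.$$
The first two terms sum to $\frac43(\pi^2\lambda\tau)^{1/4}+O(\lambda^{3/4})$, and $\tau/m_\lambda\sim(\pi^2\lambda\tau)^{1/4}$. This gives the second formula in Theorem 5. ∎
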